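# A SHORT PROOF OF THE $L_1$ RATE FOR HAAR SERIES DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Engel (1990) showed that, with a suitable number of terms, the Haar series estimator of a density on $[0,1]$ has mean $L_1$ error $O(n^{-\alpha/(2\alpha+1)})$ if the density is in $\mathrm{Lip}(\alpha,1)$, and $O(n^{-1/3})$ if it has bounded variation. We give a self-contained proof based on the inequality $|x|+|y|\le|x+y|+|x-y|$. It needs neither the Haar kernel nor a quoted approximation theorem, and it gives an explicit bound for every sample size and every number of terms. For $0<\alpha\le1$ we also show that no other order for the number of terms gives this rate throughout the class.

*Keywords:* Haar series, orthogonal series density estimator, $L_1$ error, integral modulus of continuity, bounded variation.

### 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$. The main result of Engel (1990, Theorem 3) concerns the Haar series estimator of $f$ with $r$ terms. It states that for $f\in\mathrm{Lip}(\alpha,1)$ the appropriate order of $r$ is $n^{1/(2\alpha+1)}$, and that the mean $L_1$ error is then $O(n^{-\alpha/(2\alpha+1)})$. Densities of bounded variation are covered with $\alpha=1$. Engel's proof identifies the estimator as a histogram and splits its error by a lemma of Devroye and Györfi (1985). One part is bounded by an approximation theorem of Ciesielski (1966), the other by Riemann sums.

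Our proof works only with the Haar coefficients of the error. The $L_1$ norm of a function with integral zero is at most the sum, over all dyadic intervals, of the absolute difference between its integrals on the two halves. For the error of the estimator, each such difference is either a centred sample mean or an integrated increment of $f$. Both kinds can be bounded at once.

The ingredients are classical. Estimates of Haar coefficients by increments go back at least to Ciesielski and Musielak (1959) and Ul'yanov (1964). Working level by level is standard for wavelet estimators (Kerkyacharian and Picard, 1992; Donoho et al., 1996). The closest argument we know is that of Devroye and Hamdan (2022, Lemmas 4–6 and Proposition 3), who sum the same differences for bounded monotone densities. Our contribution is the reduction of Engel's theorem, in full generality, to these elementary steps.

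The whole proof consists of the two lemmas of Section 2 and Theorem 1 of Section 3. Theorems 2 and 3 are supplements, on optimality and on the leading constant. Section 4 compares the proof with earlier ones.

The estimator is the orthogonal series estimator of Čencov (1962) for the Haar system $\{\chi_\nu\}$, which is recalled below:

$$\hat f_n(t)=\sum_{\nu=1}^r\hat a_\nu\chi_\nu(t),\qquad \hat a_\nu=\frac1n\sum_{i=1}^n\chi_\nu(X_i).$$

The integer $r\ge1$ need not be a power of two. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants.

### 2. Haar coefficients in $L_1[0,1]$

For $j\ge0$, *level* $j$ is the set $\Lambda_j=\{2^j+1,\dots,2^{j+1}\}$. For $\nu=2^j+k\in\Lambda_j$ let $I_\nu=[(k-1)2^{-j},k2^{-j})$. Let $\psi_\nu$ equal $1$ on the left half of $I_\nu$, $-1$ on the right half, and $0$ elsewhere. The orthonormal Haar system consists of $\chi_1\equiv1$ and the functions $\chi_\nu=2^{j/2}\psi_\nu$. For $g\in L_1[0,1]$ put

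$$d_\nu(g)=\int_0^1g\psi_\nu,\qquad D_j(g)=\sum_{\nu\in\Lambda_j}|d_\nu(g)|.$$

**Definition 1.** The integral modulus of continuity of $f\in L_1[0,1]$ is

$$\omega_1(\delta;f)=\sup_{0<h\le\delta}\int_0^{1-h}|f(t+h)-f(t)|\,dt.$$

For $\alpha>0$, the class $\mathrm{Lip}(\alpha,1)$ consists of those $f$ with $\omega_1(\delta;f)=O(\delta^\alpha)$. We write $V(f)\in[0,\infty]$ for the total variation of $f$ on $[0,1]$.

**Lemma 1.** *If $g\in L_1[0,1]$ and $\int_0^1g=0$, then $\|g\|_1\le\sum_{j\ge0}D_j(g)$.*

**Proof.** Let $S_j(g)=\sum_{\nu\in\Lambda_j}|\int_{I_\nu}g|$. Apply $|x|+|y|\le|x+y|+|x-y|$ to the integrals of $g$ over the two halves of each $I_\nu$. This gives

$$S_{j+1}(g)\le S_j(g)+D_j(g).$$

Since $S_0(g)=0$, every $S_j(g)$ is at most $\sum_{i\ge0}D_i(g)$. If $u$ is a dyadic step function, then $S_j(u)=\|u\|_1$ for large $j$, and so $S_j(g)\ge\|u\|_1-\|g-u\|_1$. Let $u\to g$ in $L_1$. $\square$

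**Lemma 2.** *If $f\in L_1[0,1]$ and $h=2^{-j-1}$, then $D_j(f)\le\min\{\omega_1(h;f),\,hV(f)\}$.*

**Proof.** Shifting the right half of each $I_\nu$ onto the left half gives

$$D_j(f)\le\int_0^h\sum_{k=0}^{2^j-1}|f(2kh+s+h)-f(2kh+s)|\,ds.$$

The right side is the integral of $|f(t+h)-f(t)|$ over a subset of $[0,1-h]$, so it is at most $\omega_1(h;f)$. For each $s$ the integrand is a sum of increments over disjoint intervals, so the integrand is at most $V(f)$. $\square$

### 3. Rates for the Haar series estimator

Every density satisfies $\omega_1(\delta;f)\le2$. Hence each density in $\mathrm{Lip}(\alpha,1)$ satisfies condition (i) below for some $L$.

**Theorem 1.** *Let $f$ be a density on $[0,1]$ and let $\alpha,L>0$. Assume that either*

(i) *$\omega_1(\delta;f)\le L\delta^\alpha$ for $0<\delta\le\frac12$, or*

(ii) *$V(f)\le L$ and $\alpha=1$.*

*Then for all $n,r\ge1$,*

$$E\|\hat f_n-f\|_1\le(2+\sqrt2)\sqrt{\frac rn}+\frac{L}{1-2^{-\alpha}}\,r^{-\alpha}.\tag{1}$$

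*The right side has its smallest order when $r\asymp n^{1/(2\alpha+1)}$. With this choice the mean $L_1$ error is $O(n^{-\alpha/(2\alpha+1)})$, which in case (ii) is $O(n^{-1/3})$.*

**Proof.** Put $g=\hat f_n-f$ and $p_\nu=\int_{I_\nu}f$. By orthonormality, $\int_0^1g=0$ and

$$d_\nu(g)=\begin{cases}\dfrac1n\displaystyle\sum_{i=1}^n\bigl(\psi_\nu(X_i)-E\psi_\nu(X_i)\bigr)&\text{for }2\le\nu\le r,\\[3mm]-d_\nu(f)&\text{for }\nu>r.\end{cases}\tag{2}$$

Indices of the first kind occur only on levels with $2^j<r$. For them $E\,d_\nu(g)^2\le E\psi_\nu^2(X_1)/n=p_\nu/n$. Since $\sum_{\nu\in\Lambda_j}p_\nu=1$, the Cauchy–Schwarz inequality bounds their contribution to $ED_j(g)$ by

$$\sum_{\nu\in\Lambda_j}\sqrt{p_\nu/n}\le\sqrt{2^j/n}.$$

Indices of the second kind occur only on levels with $2^{j+1}>r$. By Lemma 2 they contribute at most $D_j(f)\le L2^{-(j+1)\alpha}$. Lemma 1 now gives

$$E\|g\|_1\le\sum_{j:\,2^j<r}\sqrt{2^j/n}+L\sum_{j:\,2^{j+1}>r}2^{-(j+1)\alpha}.$$

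Summing the geometric series yields (1). One term of (1) increases with $r$ and the other decreases. Both have order $n^{-\alpha/(2\alpha+1)}$ when $r\asymp n^{1/(2\alpha+1)}$. $\square$

This completes the proof of Engel's theorem, where the optimal $r$ is obtained by minimizing an upper bound. Formula (2) also shows that this order is optimal for the error itself.

**Theorem 2.** *Let $0<\alpha\le1$. Put $f(t)=\alpha t^{\alpha-1}$ if $\alpha<1$, and $f(t)=\frac32-t$ if $\alpha=1$. Then $f\in\mathrm{Lip}(\alpha,1)$, and there is $c_\alpha>0$ such that for all $n,r\ge1$,*

$$E\|\hat f_n-f\|_1\ge c_\alpha\max\Bigl\{r^{-\alpha},\ \min\bigl(1,\sqrt{r/n}\bigr)\Bigr\}.$$

*Thus for this density the mean $L_1$ error is $O(n^{-\alpha/(2\alpha+1)})$ only if $r\asymp n^{1/(2\alpha+1)}$, and no deterministic choice of $r$ gives a smaller order.*

**Proof.** As $f$ is decreasing,

$$\int_0^{1-h}|f(t+h)-f(t)|\,dt\le\int_0^hf\le\tfrac32h^\alpha,$$

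so $f\in\mathrm{Lip}(\alpha,1)$. Put $g=\hat f_n-f$. The intervals of one level are disjoint, so $\|g\|_1\ge D_j(g)$ for every $j$.

First take the least $j\ge0$ with $2^j\ge r$, and let $h=2^{-j-1}>1/(4r)$. By (2), $D_j(g)=D_j(f)$. If $\alpha=1$ this equals $h/2$. If $\alpha<1$ the leftmost interval alone contributes $(2-2^\alpha)h^\alpha$. This proves the lower bound of order $r^{-\alpha}$ and settles the case $r=1$.

For $r\ge2$ take instead the largest $j$ with $2^j\le\min(r/2,n)$, and let $\nu\in\Lambda_j$. By (2), $Z=n\,d_\nu(g)$ is a sum of $n$ independent centred variables bounded in absolute value by $2$. Since $f\ge b:=\alpha/2$ and $\int_0^1\psi_\nu=0$,

$$v:=EZ^2=n\int_0^1(\psi_\nu-d_\nu(f))^2f\ge nb2^{-j}\ge b.$$

Expanding the fourth power gives $EZ^4\le3v^2+4v\le(3+4/b)v^2$. Hölder's inequality $v\le(E|Z|)^{2/3}(EZ^4)^{1/3}$ then gives $E|Z|\ge\sqrt{v/(3+4/b)}$. Summing over $\Lambda_j$,

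$$ED_j(g)\ge\frac b{\sqrt{3b+4}}\sqrt{\frac{2^j}n}.$$

Since $2^j>\min(r,n)/4$, the result follows. $\square$

The restriction $\alpha\le1$ in Theorem 2 is necessary. For $\alpha>1$ the only density in $\mathrm{Lip}(\alpha,1)$ is the uniform one, and $r=1$ estimates it without error.

Engel (1990, Theorem 4) also gives a leading constant for densities with bounded second derivative. To recover it we use, here only, the histogram form of the estimator, which comes from Haar's (1910) formula for the kernel. It says that $[0,1)$ has a partition into $r$ intervals $J$, depending only on $r$ and each of length $|J|\ge1/(2r)$, such that $\hat f_n=\#\{i:X_i\in J\}/(n|J|)$ on $J$.

**Theorem 3.** *Let $f$ be a density on $[0,1]$ with $0<V=V(f)<\infty$, and put $B=\int_0^1\sqrt f$. Then for all $n,r\ge1$,*

$$E\|\hat f_n-f\|_1\le\frac{2V}r+B\sqrt{\frac{2r}n}+2\sqrt{\frac Vn}.$$

*For $r=\lceil(2\sqrt2\,V/B)^{2/3}n^{1/3}\rceil$ the right side is $3(VB^2/n)^{1/3}+O(n^{-1/2})$.*

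**Proof.** Let $H=E\hat f_n$. Lemma 1 for $H-f$, together with Lemma 2, gives $\|H-f\|_1\le2V/r$. The histogram form gives $\operatorname{Var}\hat f_n(t)\le2rH(t)/n$. Therefore

$$E\|\hat f_n-H\|_1\le\sqrt{\frac{2r}n}\int_0^1\sqrt H\le\sqrt{\frac{2r}n}\Bigl(B+\|H-f\|_1^{1/2}\Bigr).$$

Add the two bounds. The last assertion follows by substitution. $\square$

Engel's bound has $6V/r$ in place of $2V/r$, so his leading constant is larger by the factor $3^{1/3}$.

### 4. Comparison with histogram proofs

Engel's argument uses five results: the formula for the Haar kernel, the Devroye–Györfi lemma, Ciesielski's theorem, an asymptotic estimate for the second moment of the kernel, and the inclusion of functions of bounded variation in $\mathrm{Lip}(1,1)$. The proof of Theorem 1 uses none of them. It takes for granted only orthonormality, the variance of a sample mean, the Cauchy–Schwarz inequality and the density of dyadic step functions in $L_1$.

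The shortest alternative we know is the standard cell-by-cell analysis of a histogram. Devroye and Hamdan (2022, Remark 1) give it for equal cells and bounded monotone densities. To obtain Engel's theorem in this way, one first proves that the series is a histogram and determines its cells, which in general have two widths. The random part of the error is then at most $\sqrt{r/n}$. The bias is at most

$$\sum_J\frac1{|J|}\int_J\int_J|f(s)-f(t)|\,ds\,dt,$$

and this is related to $\omega_1$ by a change of variables, Fubini's theorem, and upper and lower bounds on the widths.

Our proof shares the Cauchy–Schwarz step with that argument. It dispenses with the identification of the estimator, the unequal cells and the double integral. A Haar coefficient already involves a single shift of $f$, so one display handles both smoothness assumptions. In exchange we need Lemma 1 and two geometric series, and the coefficient of $\sqrt{r/n}$ rises from $1$ to $2+\sqrt2$. The histogram argument is itself short, so the gain over it lies in what must be known about the estimator more than in length.

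In wavelet language, Lemma 1 is the Haar form of the familiar embedding $B^0_{1,1}\subset L_1$. Lemma 2 is the easy direction of the description of Besov smoothness by coefficients. The direct proofs above require neither that theory nor the convergence of the Haar expansion. Compared with Proposition 3 of Devroye and Hamdan, Lemma 1 takes the place of their Lemma 4, which bounds the bias on a cell by a single difference and requires monotonicity. Similar sums over dyadic levels are used for Wasserstein distances by Dereich et al. (2013) and Fournier and Guillin (2015).

### 5. Final remarks

(1) The argument does not depend on keeping the first $r$ terms. If the estimator keeps $\chi_1$ and any fixed finite set $A$ of indices $\nu\ge2$, the same proof gives, for every density on $[0,1]$,

$$E\|\hat f_n-f\|_1\le\sum_{\nu\in A}\sqrt{p_\nu/n}+\sum_{\nu\ge2,\ \nu\notin A}|d_\nu(f)|.$$

Such an estimator can take negative values, so it need not be a histogram.

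(2) Theorem 1 uses independence only to compute a variance. It therefore holds for pairwise independent observations with common density $f$.
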